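# A Sharp Accuracy Bound for Monotone Subproblems of Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier-penalty method replaces a quasi-variational inequality by a sequence of variational inequalities. Kanzow described classes of constraints for which these subproblems are monotone. We determine the limits of this approach. Fix constraints whose feasible set is a nonempty subset of the unit ball of $\mathbb R^n$, and measure errors by a residual of gap type, uniformly over the operators $F(x)=x-v$ with $\|v\|\le2$. Suppose that every variational inequality over a fixed convex set has error at least $\delta>0$. We prove that every subproblem with a monotone penalty term independent of $F$ then has error at least $\exp(-C_n\delta^{-(n+1)/2})$. For $n\ge2$ and small $\delta$, this bound is attained, up to the value of $C_n$, by a multiplier-penalty subproblem for a single smooth constraint. Under standard regularity assumptions, we also show that the subproblems can remain monotone along unbounded penalty parameters only if the problem can be solved through one ordinary variational inequality. This yields converses to results of Kanzow and a correction of his theorem on moving sets.

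**Key Words:** Quasi-variational inequalities; Multiplier-penalty method; Monotone mappings; Nonexpansive mappings; Lower bounds; Generalized Nash equilibria.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$ and $K:\mathbb R^n\rightrightarrows\mathbb R^n$, the quasi-variational inequality (QVI) asks for a point $x$ with
$$x\in K(x),\qquad F(x)^T(y-x)\ge0\quad\forall y\in K(x).\tag{1}$$
Its feasible set is $X:=\{x\mid x\in K(x)\}$. For a constant set $K(x)=D$, problem (1) is the variational inequality VI$(F,D)$. Usually
$$K(x)=\{y\in\mathbf K\mid g^P(y,x)\le0\},\qquad \mathbf K=\{y\mid g^I(y)\le0\},\tag{2}$$
with $g^P:\mathbb R^{2n}\to\mathbb R^m$ and $g^I:\mathbb R^n\to\mathbb R^l$. We write $h(x):=g^P(x,x)$.

The multiplier-penalty method of Pang and Fukushima [16] solves subproblems VI$(F+G_{u,\rho},\mathbf K)$, where $u\ge0$, $\rho>0$, and
$$G_{u,\rho}(x):=\sum_{i=1}^m\max\{0,u_i+\rho h_i(x)\}\,\nabla_yg_i^P(x,x).\tag{3}$$
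Its convergence theory was developed by Kanzow [11] and by Kanzow and Steck [12, 13]. This theory presupposes that the subproblems can be solved. For that reason, [11, Section 4] looks for constraints that make $G_{u,\rho}$ monotone, and treats jointly convex games, moving sets, bilinear constraints and binary constraints. Could this list be made much longer, perhaps by using other penalty terms?

One source of monotone subproblems is well known. Sometimes a single convex set $D$ has the property that solutions of VI$(F,D)$ solve the QVI. Sufficient conditions for such reductions are studied in [1, 6, 9, 15]. On the negative side, there are examples of nonmonotone subproblems in [11] and of a nonmonotone lifted formulation in [10], and QVIs with monotone $F$ are PPAD-hard in general [2]. These results concern particular reformulations or worst-case constraints. They do not say how well a *given* constraint can be approximated by an *arbitrary* monotone subproblem.

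We answer this question for $\emptyset\ne X\subseteq B_1$. Section 2 defines the least error $\delta(K)$ of a VI over a fixed convex set, and the least error $\varepsilon(K)$ of a nonexpansive approximate solution map. The latter covers all monotone penalty, barrier and lifted formulations whose constraint term is independent of $F$. Our contributions are as follows:

- We prove $\varepsilon(K)\ge\exp\big(-C_n\delta(K)^{-(n+1)/2}\big)$ whenever $\delta(K)>0$, without any regularity assumption on $K$.
- For every $n\ge2$, we construct smooth constraints for which (3) is monotone and attains this bound up to the constant. Thus monotone subproblems can be exponentially more accurate than every VI.
- For smooth convex constraints satisfying EMFCQ, we show that monotonicity of the subproblems along $\rho_k\to\infty$ with bounded $u^k$, even for one $F$, forces a reduction to VI$(F,X)$.
- We describe when such reductions exist for regular games, diagonal linear moving sets and a bilinear constraint. In particular, we disprove [11, Theorem 4.8].

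The lower bound uses Browder's approximating fixed points [4]. Kohlenbach [14] gave quantitative results for these points with a fixed anchor. We need one scale that works for all anchors at once. To find it, we count caps of parallel bodies, a device from polyhedral approximation [3, 5].

Section 2 introduces the error measures. Section 3 proves the lower bound, and Section 4 its sharpness. Section 5 returns to the multiplier-penalty method, and Section 6 contains final remarks.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $B_r$ the closed ball of radius $r$ about the origin, and $\mathbb S$ the unit sphere. We put $N_D(x):=\{p\mid p^T(y-x)\le0\ \forall y\in D\}$ for $x\in D$, and $P_D$ is the projection onto a nonempty closed convex set $D$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $n$ and may change from line to line. Results of [11] are numbered as in the preprint.

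## 2 Preliminaries

A point $x$ solves (1) exactly when $(x,-F(x))$ belongs to
$$\mathcal G:=\{(x,p)\mid x\in X,\ p\in N_{K(x)}(x)\}.$$
Note that $(x,p)\in\mathcal G$ implies $(x,\lambda p)\in\mathcal G$ for all $\lambda\ge0$.

**Definition 2.1** *A nonempty closed convex set $D$ is a* core *of $K$ if $(x,p)\in\mathcal G$ for all $x\in D$ and $p\in N_D(x)$. Equivalently, for every $F$, each solution of* VI$(F,D)$ *solves* (1).

We measure the quality of an approximate solution $x$ by $r(x,-F(x))$, where
$$r(x,p):=\inf_{(y,q)\in\mathcal G}\big\{\|x-y\|^2+\|p-q\|^2+|p^T(x-y)|\big\}.\tag{4}$$
For an ordinary VI, this backward error is equivalent to Fukushima's regularized gap function [8].

**Lemma 2.2** *Let $K(\cdot)\equiv D$ be closed and convex, let $x\in D$, and put $\Gamma:=\max_{z\in D}\{p^T(z-x)-\frac12\|z-x\|^2\}$. Then $\Gamma\le r(x,p)\le6\Gamma$.*

**Proof:** Let $y:=P_D(x+p)$ and $q:=x+p-y$. Then $(y,q)\in\mathcal G$ and
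$$\|p-q\|^2=\|x-y\|^2\le p^T(y-x)\le2\Gamma,$$
which gives the upper bound. For any $(y,q)\in\mathcal G$ and $z\in D$, we have
$$p^T(z-x)\le\|p-q\|\big(\|z-x\|+\|x-y\|\big)+|p^T(x-y)|.$$
Young's inequality gives the lower bound. □

Every nonempty bounded feasible set satisfies the next assumption after rescaling.

**Assumption 2.3** $\emptyset\neq X\subseteq B_1$.

As test operators we take $F_v(x):=x-v$ with $v\in B_2$. A solution scheme defines a map $J:B_2\to\mathbb R^n$, where $J(v)$ is its output for $F_v$.

**Definition 2.4** *The* error *of $J$ is $E(J):=\sup_{v\in B_2}r(J(v),v-J(v))$. We set*
$$\delta(K):=\inf\{E(P_D)\mid D\ne\emptyset\text{ closed and convex}\},\qquad \varepsilon(K):=\inf\{E(J)\mid J\text{ nonexpansive}\}.$$

To see what $\varepsilon(K)$ covers, consider any subproblem
$$0\in\begin{pmatrix}F(x)\\0\end{pmatrix}+\mathcal A(x,\lambda),\tag{5}$$
where $\lambda$ is an optional auxiliary variable and $\mathcal A$ is a monotone, possibly set-valued map independent of $F$. The multiplier-penalty subproblem is the case $\mathcal A=G_{u,\rho}+N_{\mathbf K}$. If $x$ and $x'$ solve (5) for $F_v$ and $F_{v'}$, then $\|x-x'\|^2\le(v-v')^T(x-x')$. Hence, if (5) is solvable for all $v\in B_2$, its error is at least $\varepsilon(K)$.

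Under Assumption 2.3, a singleton $D\subseteq X$ shows that $\varepsilon(K)\le\delta(K)\le9$. Moreover,
$$E(P_D)<\tfrac14\quad\Longrightarrow\quad D\subseteq B_{3/2}.\tag{6}$$
Indeed, $P_D$ then maps $B_2$ into $B_{3/2}$. So the convex set $D$ meets $B_{3/2}$ and has no point with norm in $(\frac32,2]$.

For constraints (2), *EMFCQ* holds at $x\in\mathbf K$ if no nontrivial nonnegative combination of the vectors $\nabla_yg^P_i(x,x)$ with $h_i(x)\ge0$ and $\nabla g^I_j(x)$ with $g^I_j(x)=0$ vanishes.

## 3 The Lower Bound

We first show that, at all but a bounded number of scales, the values of a monotone map are approximate normals of a convex set. We then apply this to $I-J$.

### 3.1 Counting Exceptional Scales

For a nonempty compact convex set $D$, let $V(D):=\operatorname{vol}(D+B_1)$.

**Lemma 3.1** *Let $D'\subseteq D$ be nonempty, compact and convex, and let $0<\alpha\le1$. Let $\lambda\mapsto(x_\lambda,\theta_\lambda)\in D\times\mathbb S$ be continuous on $[0,1]$, with*
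$$\theta_\lambda^T(x_\lambda-x)\ge\alpha\qquad\forall x\in D',\ \lambda\in[0,1].$$
*Put $\ell:=\|(x_1+\theta_1)-(x_0+\theta_0)\|$. Then*
$$V(D)-V(D')\ge c\,\alpha^{(n+1)/2}\big(1+\ell/\sqrt\alpha\big).$$

**Proof:** The cap $\{x_\lambda+\xi\mid\|\xi\|\le1,\ \theta_\lambda^T\xi>1-\alpha\}$ lies in $D+B_1$ and misses $D'+B_1$. It contains the interior of a cone of height $\alpha$ and base radius $\sqrt\alpha$, so its volume is at least $c\alpha^{(n+1)/2}$. It lies within distance $\sqrt{2\alpha}$ of its apex $x_\lambda+\theta_\lambda$. By continuity, we can select apexes at distances $0,3\sqrt\alpha,6\sqrt\alpha,\dots$, up to $\ell$, from $x_0+\theta_0$. The corresponding caps are disjoint. □

Let $A:B_2\to\mathbb R^n$ be continuous and monotone, and suppose that $A$ has a zero. For integers $0\le i\le j$, define
$$Z_j:=\{z\in B_2\mid\|A(z)\|\le2^{-j}\},\qquad D_j:=\operatorname{conv}Z_j,$$
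$$\Delta_{ij}:=\max\{2^iA(y)^T(z-y)\mid y\in Z_i,\ z\in Z_j\}.$$
The sets $D_j$ are compact and decreasing. The maximum is unchanged if $z$ ranges over $D_j$. Since $A(y)^T(z-y)\le A(z)^T(z-y)$, we have
$$0\le\Delta_{ij}\le4\cdot2^{i-j}.\tag{7}$$

**Proposition 3.2** *For every $\eta>0$, at most $C\eta^{-(n+1)/2}$ indices $k$ satisfy $\Delta_{kk}\ge\eta$.*

**Proof:** We show that for each such $k$ there is an index $k'>k$ with
$$V(D_k)-V(D_{k'})\ge c\,\eta^{(n+1)/2}(k'-k).\tag{8}$$
This suffices. Starting each time from the least exceptional index not yet covered, we cover all exceptional indices by disjoint intervals $[k,k')$. The left-hand sides of (8) then sum to at most $\operatorname{vol}B_3$.

Let $\beta:=1/(n+7)$, and choose $(i,j)$ to maximize $2^{\beta(j-2i)}\Delta_{ij}$ subject to $k\le i\le j$. By (7), only finitely many of these numbers exceed any given positive level, so the maximum exists. Write $\Delta:=\Delta_{ij}$ and $M:=2^{j-i}$. Comparison with the pairs $(k,k)$, $(i,j+1)$ and $(j,j)$ gives
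$$\Delta\ge\eta M^{-\beta}2^{\beta(i-k)},\qquad\Delta_{i,j+1}\le2^{-\beta}\Delta,\qquad\Delta_{jj}\le M^{2\beta}\Delta.\tag{9}$$

Let $y\in Z_i$ and $z\in Z_j$ attain $\Delta$. Put $q:=2^iA(y)$ and $q':=2^jA(z)$. Both vectors have norm at most one, and
$$q^T(z-y)=\Delta,\qquad q'^T(z-y)\ge M\Delta,\tag{10}$$
the inequality being a consequence of monotonicity. With $\sigma:=1-2^{-\beta}$, it follows from (9) that
$$q^T(z-x)\ge\sigma\Delta,\qquad q'^T(z-x)\ge-M^{2\beta}\Delta\qquad\forall x\in D_{j+1}.\tag{11}$$

Let $q'_\perp$ be the component of $q'$ orthogonal to $q$, and let $\mu:=\frac\sigma2M^{-2\beta}$. Consider the two families
$$\Big(z+\tfrac{\lambda\sigma}2(y-z),\ \frac q{\|q\|}\Big)\qquad\text{and}\qquad\Big(z,\ \frac{q+\lambda\mu q'}{\|q+\lambda\mu q'\|}\Big),\qquad\lambda\in[0,1].$$
By (10) and (11), both are well defined and satisfy the hypotheses of Lemma 3.1 with $D=D_i$, $D'=D_{j+1}$ and $\alpha=\sigma\Delta/4\le1$. The first has $\ell=\frac\sigma2\|z-y\|$, and the second has $\ell\ge\frac\mu2\|q'_\perp\|$.

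Suppose that $M\ge4$. Then $\|q\|>\frac12$. Otherwise $y\in Z_{i+1}$ and $\Delta_{i+1,j}\ge2\Delta$, whereas maximality gives $\Delta_{i+1,j}\le2^{2\beta}\Delta$. Hence $q'=\xi q+q'_\perp$ with $|\xi|\le2$, and (10) yields
$$\|q'_\perp\|\,\|z-y\|\ge(M-2)\Delta\ge M\Delta/2.$$
One of the two families therefore has $\ell/\sqrt\alpha\ge cM^{1/2-2\beta}$, and Lemma 3.1 gives
$$V(D_i)-V(D_{j+1})\ge c\,\Delta^{(n+1)/2}M^{1/2-2\beta}.$$
For $M<4$, the same estimate follows from Lemma 3.1 with $\ell\ge0$.

Now insert the first inequality of (9). Since $\frac12-2\beta-\frac{n+1}2\beta=\beta$, we obtain
$$V(D_k)-V(D_{j+1})\ge c\,\eta^{(n+1)/2}\,2^{\beta(j-k)}.$$
This implies (8) with $k'=j+1$. □

### 3.2 The Main Estimate

**Theorem 3.3** *There is a constant $C_n$, depending only on $n$, such that every $K$ satisfying Assumption 2.3 and $\delta(K)>0$ obeys*
$$\varepsilon(K)\ge\exp\big(-C_n\,\delta(K)^{-(n+1)/2}\big).$$

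**Proof:** Let $J$ be nonexpansive. We may assume $E(J)<1$, so that $J$ maps $B_2$ into itself. Then $A:=I-J$ is continuous and monotone, and it has a zero by Brouwer's theorem. Put $\eta:=\delta(K)/50<1$. By Proposition 3.2, there is an index $k$ with
$$2^{-k}\le\eta,\qquad\Delta_{kk}<\eta,\qquad k\le C\eta^{-(n+1)/2}.$$
Set $D:=D_k$ and $s:=2^{-k}/4$. It suffices to prove $E(J)\ge(s\eta/4)^2$. Suppose that this fails.

Fix $v\in B_2$, and let $z\in B_2$ be the fixed point of the contraction $sv+(1-s)J(\cdot)$. Define
$$y:=J(z),\qquad q:=v-y,\qquad x:=P_D(v),\qquad p:=v-x.$$
Then $\|p\|,\|q\|\le4$ and $A(z)=z-y=sq$. Thus $z\in Z_k\subseteq D$ and $\|z-y\|\le\eta$.

The definition of $\Delta_{kk}$ gives $q^T(x-z)\le4\eta$, and the projection inequality gives $p^T(z-x)\le0$. Therefore
$$q^T(x-y)\le8\eta,\qquad p^T(y-x)\le4\eta.$$
Since $q-p=x-y$, we conclude that
$$\|x-y\|^2=\|p-q\|^2\le12\eta,\qquad|p^T(x-y)|\le8\eta.$$

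Next, $r(y,sq)\le E(J)<(s\eta/4)^2$. So there is $(\bar y,\bar q)\in\mathcal G$ with $\|y-\bar y\|\le\eta/4$ and $\|q-\bar q/s\|\le\eta/4$. The pair $(\bar y,\bar q/s)$ also belongs to $\mathcal G$, and hence
$$r(x,p)\le2\big(\sqrt{12\eta}+\eta/4\big)^2+9\eta\le41\eta.$$
As $v$ was arbitrary, $E(P_D)\le41\eta<\delta(K)$, a contradiction. □

**Corollary 3.4** *Let Assumption 2.3 hold, and let $\mathcal G$ be closed. Then $\varepsilon(K)=0$ if and only if $K$ has a core.*

**Proof:** A core $D$ satisfies $E(P_D)=0$. Conversely, if $\varepsilon(K)=0$, then $\delta(K)=0$ by Theorem 3.3. Take closed convex sets $D^\nu$ with $E(P_{D^\nu})\to0$. By (6) and Blaschke's selection theorem, a subsequence converges to a compact convex set $D\subseteq B_{3/2}$, and the projections converge pointwise. Closedness gives $(P_D(v),v-P_D(v))\in\mathcal G$ for all $v\in B_2$. Taking $v=x+p$ with $x\in D$, $p\in N_D(x)$ and $\|p\|\le\frac12$, and then scaling $p$, shows that $D$ is a core. □

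## 4 Sharpness of the Bound

**Theorem 4.1** *Let $n\ge2$. There is $c_n>0$ such that, for every sufficiently small $\delta>0$, one can find a constraint* (2) *with $m=1$ and $l=0$ that has the following properties.*

*(a) $g^P$ is of class $C^\infty$ and affine in $y$, all sets $K(x)$ are nonempty, EMFCQ holds everywhere, and Assumption 2.3 holds.*

*(b) $G_{1,1}$ is monotone, and the solution map $J$ of the subproblems $F_v(x)+G_{1,1}(x)=0$ satisfies $E(J)\le\exp(-c_n\delta^{-(n+1)/2})$.*

*(c) $\delta(K)\ge\delta$.*

The construction lets a convex surface grow by bumps of width $w$ and height of order $w^2$, deposited along a curve. There is room for about $w^{-(n+1)}$ bumps, and the size of the penalty term increases by a constant factor with each one. The current bump carries a small tangential shift. This shift preserves monotonicity, but it forces an approximate core to contain one bump after another.

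### 4.1 A Long Curve on the Sphere

**Lemma 4.2** *For small $w>0$, there is a smooth curve $\gamma:\mathbb R\to\mathbb S$ with a period $\Lambda\ge\max\{1,cw^{1-n}\}$ such that*
$$w/4\le\|\dot\gamma\|\le w,\qquad\|\ddot\gamma\|\le Cw,$$
*and such that, during one period, $\gamma$ spends time at most $C$ in any ball of radius $8w$.*

**Proof:** For $n=2$, take $\gamma(s)=(\cos ws,\sin ws)$.

For $n\ge3$, let $d:=n-1$ and $k:=\lfloor1/(w\sqrt d)\rfloor$. Traverse the grid $\{1,\dots,k\}^d$ in unit steps along a Hamiltonian path, and return along the same path. This gives a sequence $(z_j)$ of period $\Lambda=2(k^d-1)$ that visits each point at most twice per period. Let $z(s)$ be its piecewise linear interpolation, convolved with a fixed mollifier supported in $[-1,1]$. Put
$$\xi(s):=z(s)+(\cos2\pi s,\sin2\pi s,0,\dots,0).$$
Then $5\le\|\dot\xi\|\le8$, $\|\ddot\xi\|\le C$ and $\|\xi(s)-z_{\lfloor s\rfloor}\|\le3$.

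The curve $\tilde\xi:=w\xi/16$ has norm at most $\frac12$, so $\gamma:=\big(\tilde\xi,(1-\|\tilde\xi\|^2)^{1/2}\big)$ satisfies the derivative bounds. If $\gamma(s)$ lies in a given ball of radius $8w$, then $z_{\lfloor s\rfloor}$ lies in a fixed ball of radius $131$. Such a ball contains at most $C$ grid points. □

### 4.2 Construction of the Constraint

Let $\kappa\in(0,1)$ be a small parameter, to be fixed depending only on $n$. The constants $c,C$ below depend on neither $\kappa$ nor $w$. Put
$$L:=\Lambda\lfloor w^{-2}\rfloor\ge cw^{-(n+1)}.$$
Fix a smooth function $\varphi:\mathbb R^n\to[0,1]$ that equals one on $B_1$ and vanishes outside $B_2$. For $\theta\in\mathbb R^n$, define
$$\chi_0(\theta,s):=\varphi\Big(\frac{\theta-\gamma(s)}{4w}\Big),\qquad\chi(\theta,s):=\chi_0(\theta,s)+\frac1\Lambda\Big(m_0-\int_0^\Lambda\chi_0(\theta,s')\,ds'\Big),$$
where $m_0$ is the time bound from Lemma 4.2. Then $\chi\ge\chi_0\ge0$.

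From now on, $\nabla$ refers to $\theta$. For $i=0,1,2$, both $\|\nabla^i\chi\|$ and its integral over one period are at most $Cw^{-i}$. The integral of $\chi$ over a period equals the constant $m_0$. Thus $\Xi(\theta,s):=\int_0^s\chi(\theta,s')\,ds'$ satisfies, for $0\le s\le L$,
$$0\le\Xi\le Cw^{-2},\qquad\|\nabla^i\Xi\|\le Cw^{-i}\quad(i=1,2).$$

The function $\psi(t):=1/(1+e^{-t/2})$ has $\psi'>0$, $\int\psi'=1$ and $|\psi''|\le\psi'/2$. For $t\in\mathbb R$, define
$$U(\theta,t):=\tfrac12+\kappa^3w^2\int_0^L\chi(\theta,s)\psi(t-s)\,ds=\tfrac12+\kappa^3w^2\int_0^\infty\Xi(\theta,\min\{s,L\})\psi'(t-s)\,ds.$$
The second expression gives
$$\tfrac12\le U\le\tfrac12+C\kappa^3,\qquad\|\nabla^iU\|\le C\kappa^3w^{2-i}\quad(i=1,2).\tag{12}$$
With subscripts denoting derivatives in $t$, the first expression gives
$$U_t\ge0,\qquad|U_{tt}|\le\tfrac12U_t,\qquad\|\nabla^iU_t\|\le C\kappa^3w^{2-i}\quad(i=0,1,2).\tag{13}$$
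A nonnegative function $f$ on $\mathbb R^n$ with $\|\nabla^2f\|\le a$ satisfies $\|\nabla f\|^2\le2af$, as one sees by taking a gradient step with stepsize $1/a$. Hence
$$\|\nabla U_t\|^2\le C\kappa^3U_t.\tag{14}$$
We also have
$$U_t(\theta,t)\ge c\kappa^3w^2\qquad\text{if }t\in[-1,L+1]\text{ and }\|\theta-\gamma(t)\|\le2w,\tag{15}$$
because then $\chi_0(\theta,s)=1$ for all $s$ with $|s-t|\le2$.

We now add the tangential shift. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,L]$ and zero outside $[-1,L+1]$, with $|\zeta'|\le2$. Put
$$W(\theta,t):=\kappa^2\zeta(t)\,\varphi\Big(\frac{\theta-\gamma(t)}w\Big)\dot\gamma(t).$$
This map is supported in the region described in (15), and
$$\|W\|+\|W_t\|\le C\kappa^2w,\qquad\|\nabla W\|\le C\kappa^2.\tag{16}$$
Finally, set $S:=U+U_t$ and $Y:=\nabla U+W$, and define $H_0:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ by
$$H_0(e^t\theta):=S(\theta,t)\,\theta+(I-\theta\theta^T)Y(\theta,t),\qquad\theta\in\mathbb S,\ t\in\mathbb R.$$

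**Lemma 4.3** *For small $\kappa$, the map $H_0$ is monotone and $\|H_0\|\le\frac34$. For all $\theta,\theta'\in\mathbb S$,*
$$\theta'^TH_0(e^t\theta)=S(\theta',t)+(W-\nabla U_t)(\theta,t)^T(\theta'-\theta)+O(\|\theta'-\theta\|^2).\tag{17}$$

**Proof:** The norm bound follows from (12), (13) and (16). Let $d=\alpha\theta+\xi$ with $\xi\perp\theta$. Differentiation gives
$$e^t\,d^TH_0'(e^t\theta)\,d=S_t\alpha^2+\alpha\,\xi^T(Y_t+\nabla S-Y)+(S-\theta^TY)\|\xi\|^2+\xi^T(\nabla Y)\xi.$$
Here $S_t\ge U_t/2$. The vector $Y_t+\nabla S-Y$ equals $2\nabla U_t+W_t-W$, and (14)–(16) bound its norm by $C\sqrt{\kappa U_t}$. For small $\kappa$, the quadratic form is therefore at least
$$\tfrac12U_t\alpha^2-C\sqrt{\kappa U_t}\,|\alpha|\,\|\xi\|+\tfrac14\|\xi\|^2\ge0.$$
Thus $H_0$ is monotone along every segment avoiding the origin. Since $n\ge2$, continuity extends this to all pairs of nonzero points.

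For (17), use $\theta^T\theta'=1-\frac12\|\theta'-\theta\|^2$ to write
$$\theta'^TH_0(e^t\theta)=S(\theta,t)+Y^T(\theta'-\theta)-\tfrac12(S-\theta^TY)\|\theta'-\theta\|^2.$$
Now apply Taylor's formula to $S(\cdot,t)$, whose Hessian is bounded by $C$. □

Convolve $H_0$ with a nonnegative mollifier of radius $\mu$ and add $\mu I$. The resulting map $H$ is smooth and strongly monotone on $\mathbb R^n$, so it has a smooth monotone inverse $A:\mathbb R^n\to\mathbb R^n$. Choose $\mu>0$ so small that
$$\|H(p)\|\le1\quad(\|p\|\le e^L),\qquad\|H(p)-H_0(p)\|\le\kappa^6w^2\quad(1\le\|p\|\le e^L).\tag{18}$$
Let $\omega:\mathbb R\to[-\frac12,\frac12]$ be smooth, negative on $(-\infty,1)$, zero on $[1,e^{2L}]$ and positive on $(e^{2L},\infty)$. Our constraint is
$$g^P(y,x):=h(x)+\frac{4e^{-L}}{1+h(x)}A(x)^T(y-x),\qquad h(x):=\omega(\|A(x)\|^2).$$

### 4.3 Proof of Theorem 4.1

Given $\delta$, choose $w$ such that $\delta=\kappa^{12}w^2$.

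*Part (a).* If $h(x)\ge0$, then $A(x)\ne0$. Hence EMFCQ holds everywhere, and every $K(x)$ is nonempty. By (18), $X=H(B_{e^L})\subseteq B_1$. For later use, note that
$$\mathcal G=(X\times\{0\})\cup\{(H(e^t\theta),\lambda\theta)\mid\theta\in\mathbb S,\ 0\le t\le L,\ \lambda>0\}.\tag{19}$$

*Part (b).* The map $G_{1,1}=4e^{-L}A$ is continuous and monotone, so $J$ is well defined. Let $v\in B_2$, $x:=J(v)$ and $p:=v-x=4e^{-L}A(x)$. Monotonicity gives $p^T(x-H(0))\ge0$, whence $\|p\|\le\|v-H(0)\|\le3$. Thus $\|A(x)\|<e^L$ and $x\in X$.

If $\|A(x)\|\ge1$, then $(x,p)\in\mathcal G$. Otherwise $r(x,p)\le\|p\|^2\le16e^{-2L}$. Since $L\ge cw^{-(n+1)}$, part (b) follows once $\kappa$ is fixed.

*Part (c).* Suppose that a closed convex set $D$ has $E(P_D)<\kappa^{12}w^2$. By (6), $D\subseteq B_{3/2}$. For $j=0,1,2,\dots$, put
$$s_j:=j\kappa^3,\qquad\theta_j:=\gamma(s_j),$$
and let $x_j$ maximize $\theta_j^Tx$ over $D$. Then $x_j+\theta_j/2\in B_2$ has projection $x_j$. So there is $(y_j,q_j)\in\mathcal G$ with
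$$\|x_j-y_j\|\le\kappa^6w,\qquad\|q_j-\theta_j/2\|\le\kappa^6w,\qquad|\theta_j^T(x_j-y_j)|\le2\kappa^{12}w^2.$$
In particular $q_j\ne0$. By (19), $y_j=H(e^{t_j}\hat\theta_j)$, where
$$t_j\in[0,L],\qquad\hat\theta_j:=q_j/\|q_j\|,\qquad\|\hat\theta_j-\theta_j\|\le4\kappa^6w.$$

Let $\theta'\in\{\theta_j,\theta_{j+1}\}$, so that $\|\theta'-\theta_j\|\le\kappa^3w$. Then $\theta'^T(x_j-y_j)=O(\kappa^6w^2)$. Together with (13) and (16)–(18), this gives
$$\theta'^Tx_j=S(\theta',t_j)+W(\hat\theta_j,t_j)^T(\theta'-\theta_j)+O(\kappa^6w^2).$$
Apply this to both sides of $\theta_{j+1}^Tx_{j+1}\ge\theta_{j+1}^Tx_j$. We obtain
$$S(\theta_{j+1},t_{j+1})-S(\theta_{j+1},t_j)\ge W(\hat\theta_j,t_j)^T(\theta_{j+1}-\theta_j)-C\kappa^6w^2.\tag{20}$$

We claim that $t_j\ge s_j$ for all $j$. This holds for $j=0$. By Lemma 4.2, there is $\tau\in(0,\frac14]$, depending only on $n$, such that $\dot\gamma(t)^T\dot\gamma(s)\ge w^2/32$ whenever $|t-s|\le\tau$. We require $\kappa^3\le\tau/2$. Assume $t_j\ge s_j$.

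*Case 1: $t_j\le s_j+\tau$.* Then $\|\hat\theta_j-\gamma(t_j)\|\le w$, so $W(\hat\theta_j,t_j)=\kappa^2\dot\gamma(t_j)$. For small $\kappa$, the right-hand side of (20) is at least
$$\kappa^5w^2/32-C\kappa^6w^2\ge\kappa^5w^2/64.$$
Since $0\le S_t\le C\kappa^3w^2$, it follows that $t_{j+1}-t_j\ge c\kappa^2\ge\kappa^3$ for small $\kappa$. Thus $t_{j+1}\ge s_{j+1}$.

*Case 2: $t_j>s_j+\tau$.* Suppose that $t_{j+1}<s_{j+1}$. Then $[s_j+\tau/2,s_j+\tau]\subseteq[t_{j+1},t_j]\subseteq[0,L]$. On the first of these intervals, (13) and (15) give $S_t(\theta_{j+1},t)\ge c\kappa^3w^2$. So the left-hand side of (20) is at most $-c\kappa^3w^2$. By (16), the right-hand side is at least $-C\kappa^5w^2$. This is impossible for small $\kappa$.

The claim follows. It contradicts $t_j\le L$ for large $j$, so (c) holds. All restrictions on $\kappa$ depend only on $n$, and the proof is complete. □

## 5 Consequences for the VI-Subproblems

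### 5.1 General Constraints

So far, the penalty term was monotone by itself and independent of $F$. In a run of the multiplier-penalty method, $u^k$ depends on $F$, and strong monotonicity of $F$ might compensate for a nonmonotone penalty term. Neither effect helps if $\rho_k\to\infty$. The next result does not require $X$ to be bounded.

**Theorem 5.1** *Let $F$ be continuous, and let $g^P,g^I$ be continuously differentiable with components convex in $y$. Assume that $X\ne\emptyset$ and that EMFCQ holds on $\mathbf K$. Suppose that $\{u^k\}$ is bounded, $\rho_k\to\infty$, and each $F+G_{u^k,\rho_k}$ is monotone on $\mathbf K$. Then $X$ is convex and is a core of $K$.*

**Proof:** The maps $(F+G_{u^k,\rho_k})/\rho_k$ converge pointwise to $G:=G_{0,1}$. Thus $G$ is monotone on $\mathbf K$, and the solution set of VI$(G,\mathbf K)$ is closed and convex [7]. This set contains $X$, where $G$ vanishes. Conversely, at any solution $z$, the vector $-G(z)$ is a nonnegative combination of the active gradients of $g^I$, and EMFCQ forces $h(z)\le0$. Hence the solution set equals $X$.

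Let $x\in X$, $p\in N_X(x)$ and $v:=x+p$. Let $x_\rho$ solve the strongly monotone problem VI$(F_v+\rho G,\mathbf K)$. For all $y\in X$,
$$(x_\rho-v)^T(y-x_\rho)\ge\rho\,(G(x_\rho)-G(y))^T(x_\rho-y)\ge0.$$
So $\{x_\rho\}$ is bounded. Each accumulation point for $\rho\to\infty$ solves VI$(G,\mathbf K)$ and therefore lies in $X$. By the last inequality, it equals $P_X(v)=x$.

The KKT conditions at $x_\rho$ read
$$v-x_\rho=\sum_i\rho\max\{0,h_i(x_\rho)\}\nabla_yg_i^P(x_\rho,x_\rho)+\sum_j\mu_{\rho,j}\nabla g_j^I(x_\rho),\qquad\mu_\rho\ge0.$$
For large $\rho$, only constraints active at $x$ contribute. The coefficients remain bounded, since otherwise normalization would contradict EMFCQ at $x$. In the limit, $p$ is a nonnegative combination of active gradients. Convexity gives $p\in N_{K(x)}(x)$. □

By Corollary 3.4 and Theorem 5.1, it remains to decide which constraints have a core. Often there is only one candidate.

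**Assumption 5.2** *No cone $N_{K(x)}(x)$ with $x\in X$ contains a line, and these cones equal $\{0\}$ on a connected dense subset $X^\circ$ of $X$.*

For smooth convex constraints, this holds if EMFCQ is satisfied on $X$ and the strictly feasible points form a connected dense subset of $X$.

**Lemma 5.3** *Under Assumption 5.2, every core equals $X$ and has nonempty interior.*

**Proof:** Let $D\subseteq X$ be a core. Its normal cones contain no lines, so $\operatorname{int}D\ne\emptyset$. Hence $\operatorname{int}D$ meets $X^\circ$. Boundary points of $D$ have nonzero normals and cannot lie in $X^\circ$. Connectedness gives $X^\circ\subseteq D$, and density gives $D=X$. □

### 5.2 Generalized Nash Games

For a game, $K(x)=\prod_\nu K_\nu(x^{-\nu})$. The constraints are jointly convex if $X$ is closed and convex and
$$K_\nu(x^{-\nu})=\{y^\nu\mid(y^\nu,x^{-\nu})\in X\}\qquad\text{for all players }\nu.\tag{21}$$
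In that case $X$ is a core [6], and [11, Theorem 4.5] obtains monotone subproblems for such games. The following is a converse.

**Theorem 5.4** *If the constraints of a game satisfy Assumption 5.2 and have a core, then $X$ is convex with nonempty interior, and* (21) *holds for all $x\in\operatorname{int}X$.*

**Proof:** By Lemma 5.3, $X$ is the core. The inclusion "$\supseteq$" in (21) follows from the definition of $X$.

Let $x\in\operatorname{int}X$ and $y^\nu\in K_\nu(x^{-\nu})$, and suppose that $y:=(y^\nu,x^{-\nu})\notin X$. Let $z$ be the boundary point of $X$ on the segment $[x,y]$, and let $0\ne p\in N_X(z)$. Then $p^T(z-x)>0$, and so $p^T(y-z)>0$. On the other hand, $z\in K(z)$ and $z^{-\nu}=x^{-\nu}$ imply $y\in K(z)$. This contradicts $p\in N_{K(z)}(z)$. □

### 5.3 The Moving Set Case

Let $g^P(y,x)=q(y-c(x))$ with smooth convex components $q_i$. It is asserted in [11, Theorem 4.8] that the generalized Jacobians of (3) are positive semidefinite whenever $c$ is separable with $c_i'<1$. This is not correct.

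**Example 5.5** Take $n=2$, $q(z):=z_1+z_2$ and $c(x):=(\alpha x_1,0)^T$ with $0<\alpha<1$. Then
$$G_{0,\rho}(x)=\rho\max\{0,(1-\alpha)x_1+x_2\}\begin{pmatrix}1\\1\end{pmatrix}.$$
At $x=(-1,1-\alpha/2)^T$, this map is differentiable, and
$$x^TG_{0,\rho}'(x)\,x=(G_{0,\rho}(x)-G_{0,\rho}(0))^Tx=-\rho\alpha^2/4<0.$$
The proof in [11] uses that a matrix similar to a symmetric positive semidefinite matrix has a nonnegative quadratic form, which need not be true. ◊

For linear $c$ and compact sets, the exact condition for a core is the following.

**Theorem 5.6** *Let $K(x)=\operatorname{diag}(\alpha_1,\dots,\alpha_n)x+Q$, where all $\alpha_i<1$ and $Q$ is compact and convex with nonempty interior. Group the coordinates according to the value of $\alpha_i$. Then $K$ has a core if and only if $Q$ is a Cartesian product with one factor for each group.*

**Proof:** Put $R:=\operatorname{diag}(1-\alpha_i)$. Then
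$$X=R^{-1}Q,\qquad N_{K(x)}(x)=N_Q(Rx),\qquad N_X(x)=R\,N_Q(Rx).$$
Assumption 5.2 holds with $X^\circ=\operatorname{int}X$. By Lemma 5.3, a core exists exactly when $R\,N_Q(z)\subseteq N_Q(z)$ for all $z\in Q$. This inclusion holds for the stated products.

Conversely, suppose that it holds. Whenever $N_Q(z)$ is a single ray, its generator is an eigenvector of $R$ and is thus supported in one group. A closed convex set with nonempty interior is the intersection of its supporting halfspaces at such points [17, Theorem 18.8]. Hence $Q$ is a product. □

For instance, let $Q$ be a ball, and suppose that the $\alpha_i$ are not all equal. The set $\mathcal G$ is closed, so Corollary 3.4 gives $\varepsilon(K)>0$ after rescaling, however small the $\alpha_i$ are. No other monotone penalty term independent of $F$ can therefore give arbitrarily accurate solutions. This is consistent with the reduction of moving-set problems to monotone VIs in [18], which transforms $F$ and requires $c$ to be small relative to the conditioning of $F$.

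### 5.4 The Bilinear Case

The symmetry assumed in [11, Theorem 4.10] is also necessary, in the following sense.

**Theorem 5.7** *Let $K(x)=\{y\mid x^TQy\le1\}$, where $Q+Q^T$ is positive definite. Then $K$ has a core if and only if $Q$ is symmetric.*

**Proof:** The set $X$ is an ellipsoid, and Assumption 5.2 holds. At a boundary point $x$, the cones $N_X(x)$ and $N_{K(x)}(x)$ are generated by $(Q+Q^T)x$ and $Q^Tx$, respectively. They coincide if $Q$ is symmetric. Conversely, if a core exists, Lemma 5.3 shows that every nonzero vector is an eigenvector of $(Q+Q^T)^{-1}Q^T$. Thus $Q^T$ is a multiple of $Q+Q^T$. □

## 6 Final Remarks

For each $n\ge2$ and all small $\delta>0$, Theorems 3.3 and 4.1 give
$$c_n\,\delta^{-(n+1)/2}\le\sup_K\ \log\frac1{\varepsilon(K)}\le C_n\,\delta^{-(n+1)/2},$$
where $K$ ranges over the constraints satisfying Assumption 2.3 and $\delta(K)\ge\delta$.

Three restrictions should be kept in mind. First, the exponent refers to the residual (4). Second, the constraints in Section 4 are active on a set with nonempty interior, and we claim no bounds on their derivatives that are uniform in $\delta$. Stronger lower bounds may hold under uniform regularity assumptions. Third, our results do not exclude convergent runs in which the penalty parameter stays bounded, the multipliers adapt to $F$, and the subproblems that actually occur are monotone. Under the assumptions of Theorem 5.1, a bounded penalty parameter is necessary for a run of the method in [11] to have only monotone subproblems when the constraints have no core.
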